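# Measurement Limits of Extremum Localization with a Diagonally Dominant Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact measurements are needed to locate the maximum of a stationary quadratic field on $\mathbb R^m$ whose unknown Hessian is diagonally dominant. The adaptive scheme of Demircioglu, Fadakar and Fidan identifies all of the roughly $m^2/2$ parameters of such a field. We take a small fixed accuracy and a condition number bound $m\le\kappa\le m^{O(1)}$, and we count measurements but not computation. If the sample points are prescribed, nearly $m^2/2$ samples are necessary. If they are chosen by feedback, a deterministic scheme needs only $O(\sqrt m\log^2m)$ finite-difference gradient readings, which amount to $O(m^{3/2}\log^2m)$ samples. Every deterministic scheme based on such readings needs $\Omega(\sqrt m)$ of them. The bounds on readings also hold for the matrix–vector products needed to solve a symmetric diagonally dominant system. Polylogarithmically many are known to suffice with randomization, so the gap between deterministic and randomized schemes is exponential.

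## I. INTRODUCTION

In source localization, mobile sensors infer the position of an emitter from measurements taken along their paths. A single agent may use distance measurements [2], or a formation may combine intensity measurements into a gradient estimate [3], [4]. Near its peak an intensity field is approximately quadratic, with a Hessian that is usually unknown.

In [1], the authors estimate the Hessian and the peak of a quadratic field together. Their model has $m(m+3)/2$ parameters, and the estimates converge exponentially under persistent excitation. The Hessian is assumed to be diagonally dominant, and its estimate is projected onto that class to keep it invertible. It is natural to ask whether this assumption also allows the peak to be found from far fewer measurements than there are parameters.

For general positive definite Hessians, the cost of localization is well understood. The conjugate gradient method reaches accuracy $\delta$ with $O(\min\{m,\sqrt\kappa\log(\kappa/\delta)\})$ gradients. Essentially matching lower bounds are known for deterministic methods [5] and, in corresponding parameter ranges, for randomized methods [6]–[8]. In [9], lower bounds are given for methods that use function values alone. These results do not cover the class in [1]. The classical tridiagonal hard instance is diagonally dominant, but the rotation that hides it from an arbitrary method destroys this property.

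In [10], the authors give a randomized algorithm that learns a structured preconditioner from matrix–vector products. It implies that polylogarithmically many gradients suffice under diagonal dominance. For deterministic schemes on this class, we know of no earlier improvement on the conjugate gradient bound, and of no lower bound polynomial in $m$ that allows arbitrary measurement points.

In this paper, we determine the deterministic gradient complexity up to logarithmic factors. The source is stationary, measurements are exact, and computation is not counted. For a small fixed accuracy and $m\le\kappa\le m^{O(1)}$, the contribution has three parts:

1. A deterministic scheme localizes the peak with $O(\sqrt m\log^2m)$ gradient readings, and hence with $O(m^{3/2}\log^2m)$ intensity samples.
2. Feedback is essential for this saving. Prescribed measurements must be almost as numerous as the parameters in [1].
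3. A deterministic scheme that takes $k$ readings in $R\le c\sqrt m$ rounds must have $kR=\Omega(m)$, and every deterministic scheme based on readings needs $\Omega(\sqrt m)$ of them. Our scheme attains this trade-off up to logarithmic factors once $R\ge C\log^2m$.

Section II defines the problem and the measurement models. Section III presents the scheme. Section IV proves its convergence and the two lower bounds. Section V applies the results to four sensing scenarios, and Section VI concludes.

## II. THE LOCALIZATION PROBLEM

Let $m\ge3$. As in [1], the field is

$$F(y)=c_1-\tfrac12(y-x)^TH(y-x)=F(0)+b^Ty-\tfrac12y^THy,\qquad b=Hx, \tag{1}$$

where $c_1>0$, $x\in\mathbb R^m$ and the symmetric matrix $H$ are unknown constants. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors.

**Assumption 1.** For a known $\kappa\ge1$:

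1. $H_{ii}>\sum_{j\ne i}|H_{ij}|$ for every $i$;
2. $I\preceq H\preceq\kappa I$ and $\|x\|\le1$.

The first condition is Assumption 1 of [1]. The second fixes the scales and bounds the condition number. We call such fields *admissible* and put $L=\ln(e\kappa)$.

A *sample* is one value $F(y)$. A *reading* at $y$ consists of the $2m+1$ samples $F(y)$ and $F(y\pm he_i)$, for some $h>0$. It can be collected by one agent or by a formation. Since $F$ is quadratic, a reading carries exactly the information

$$F(y),\qquad \nabla F(y)=b-Hy,\qquad H_{11},\dots,H_{mm}. \tag{2}$$

A reading at the origin gives $b$, and each further reading gives a product $Hy$. By scaling, all such products can be obtained in any neighborhood of the origin. Our lower bounds allow measurements anywhere in $\mathbb R^m$.

A *deterministic scheme* works in rounds, within fixed budgets of measurements and rounds. The points of each round, and the final estimate $\hat x$, are arbitrary functions of the earlier data. The scheme has *accuracy* $\delta$ if $\|\hat x-x\|\le\delta$ for every admissible field.

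*Problem 1:* Determine how many measurements and rounds a deterministic scheme needs to have accuracy $\delta$.

## III. THE PROPOSED HESSIAN ESTIMATION AND LOCALIZATION SCHEME

The scheme builds an estimate $P$ of $H$ that may be wrong in about $\sqrt m$ directions, up to logarithmic factors. Conjugate gradient steps then correct for those directions.

Let $\mathcal S$ be the compact convex set of symmetric matrices $X$ with $X_{ii}\ge\sum_{j\ne i}|X_{ij}|$ for all $i$ and $I\preceq X\preceq\kappa I$. We represent these matrices on Gremban's double cover [11]. Put $V=\{\pm1,\dots,\pm m\}$ and $e_{-i}=-e_i$. For an unordered pair $g=\{p,p'\}$ of distinct elements of $V$, put $a_g=e_p-e_{p'}$, in either order, and $-g=\{-p,-p'\}$. Every $X\in\mathcal S$ can be written as

$$X=\sum_g w^X_g\,a_ga_g^T,\qquad w^X_g=w^X_{-g}\ge0. \tag{3}$$

To see this, give weight $|X_{ij}|$ to $e_i+\operatorname{sgn}(X_{ij})e_j$ for $i<j$. Represent the remaining nonnegative diagonal using $e_i-e_{-i}=2e_i$. Finally, average the weights of $g$ and $-g$.

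The first lemma is a form of the localization of electrical flows discovered by Schild, Rao and Srivastava [12]. Its proof follows the heat kernel argument of Gurel-Gurevich, Nachmias and Sachdeva [13].

**Lemma 1.** Let $S=\sum_gw_ga_ga_g^T\succ0$, with $w_g=w_{-g}\ge0$, and let $\rho_g=\rho_{-g}>0$. Suppose that a matrix $T$ satisfies

$$\|Tu\|\le\sum_gw_g\rho_g|a_g^Tu|\qquad\text{for all }u\in\mathbb R^m. \tag{4}$$

Then $\operatorname{tr}(TS^{-1}T^T)\le2\ln(2m)\sum_gw_g\rho_g^2$.

*Proof:* Let $\mathcal L$ be the Laplacian of the graph on $V$ with weights $w_g$. Define $J:\mathbb R^V\to\mathbb R^m$ by $(J\xi)_i=\xi(i)-\xi(-i)$. Then $S=J\mathcal LJ^T$ and $JJ^T=2I$. Put

$$\pi_p=\sum_{g\ni p}w_g\rho_g^2,\qquad \Pi=\sum_{p\in V}\pi_p=2\sum_gw_g\rho_g^2 .$$

We have $\pi_p=\pi_{-p}$, and $\pi_p>0$ because $S$ has a positive diagonal. Let $M=\operatorname{diag}(\pi_p)_{p\in V}$ and $M_0=\operatorname{diag}(\pi_1,\dots,\pi_m)$. The range of $J^T$ is the space of odd functions on $V$, which $\mathcal L$ preserves. Hence

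$$\mathcal LJ^T=\tfrac12J^TS,\qquad M^{-1}J^T=J^TM_0^{-1}. \tag{5}$$

For $o\in V$, let $\xi_o(t)=e^{-tM^{-1}\mathcal L}M^{-1}\mathbf 1_o$, where $\mathbf 1_o$ is the indicator of $o$. Then $\sum_o\pi_o\xi_o\xi_o^T=e^{-2tM^{-1}\mathcal L}M^{-1}$, and (5) gives

$$\int_0^\infty\sum_o\pi_o(J\xi_o)(J\xi_o)^T\,dt=\int_0^\infty2e^{-tM_0^{-1}S}M_0^{-1}\,dt=2S^{-1}. \tag{6}$$

Fix $o$ and write $\xi=\xi_o(t)$. This solution of the heat equation satisfies $\sum_p\pi_p\xi(p)=1$. For $t>0$ it is positive on the connected component of $o$ and zero elsewhere, so we restrict the following sums to that component. Write $\nabla_g\xi=\xi(p)-\xi(p')$. The entropy $\mathcal E(t)=\sum_p\pi_p\xi(p)\ln\xi(p)$ satisfies

$$-\dot{\mathcal E}=\sum_gw_g(\nabla_g\xi)(\nabla_g\ln\xi),\qquad \mathcal E(0)=-\ln\pi_o,\qquad \mathcal E(t)\ge-\ln\Pi,$$

where the last bound is Jensen's inequality.

Since $|a_g^TJ\xi|\le|\nabla_g\xi|+|\nabla_{-g}\xi|$, condition (4) gives $\|TJ\xi\|\le2\sum_gw_g\rho_g|\nabla_g\xi|$. The logarithmic mean is at most the arithmetic mean, so

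$$(\nabla_g\xi)^2\le\frac{\xi(p)+\xi(p')}2(\nabla_g\xi)(\nabla_g\ln\xi).$$

The Cauchy–Schwarz inequality now yields

$$\|TJ\xi\|^2\le4\Big(\sum_gw_g\rho_g^2\,\frac{\xi(p)+\xi(p')}2\Big)(-\dot{\mathcal E})=-2\dot{\mathcal E}.$$

Integrating and using (6), we obtain

$$2\operatorname{tr}(TS^{-1}T^T)\le2\sum_o\pi_o\ln(\Pi/\pi_o)\le2\Pi\ln(2m).\qquad\blacksquare$$

The next lemma supplies probing directions that work for all matrices in $\mathcal S$ simultaneously.

**Lemma 2.** There is a positive integer $\omega=O(\ln^2m)$ with the following property. For every $P\succ0$ and integer $q\ge1$, there is a matrix $G(P,q)\in\mathbb R^{m\times q}$ such that all $X,Y\in\mathcal S$ with $XG=YG$ satisfy

$$\sum_i\Big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\Big)^2\le\frac\omega q\sum_i(\lambda_i+\lambda_i'). \tag{7}$$

Here $\lambda_i$ and $\lambda_i'$ are the eigenvalues of $P^{-1}X$ and $P^{-1}Y$, in decreasing order.

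*Proof:* We use the $M^*$ bound [14, Theorem 9.4.2]. For a bounded set $K\subset\mathbb R^m$, a standard Gaussian matrix $\Gamma\in\mathbb R^{q\times m}$ and a standard Gaussian vector $\zeta$, it states that

$$\mathbb E\operatorname{diam}(K\cap\ker\Gamma)\le C_*\,q^{-1/2}\,\mathbb E\sup_{z\in K}\zeta^Tz,$$

where $C_*$ is an absolute constant.

Put $\rho_g=\|P^{-1/2}a_g\|$, and let $K$ be the convex hull of the at most $4m^2$ unit vectors $\pm P^{-1/2}a_g/\rho_g$. The expected supremum is at most $\sqrt{2\ln(4m^2)}$. Hence there is a matrix $\Gamma$ for which every vector in $K\cap\ker\Gamma$ has norm at most $\varepsilon=2C_*\sqrt{\ln(2m)/q}$. Fix one, and set $G=P^{-1/2}\Gamma^T$.

Suppose that $XG=YG$. Put $E=X-Y$, $S=X+Y$ and $w_g=w_g^X+w_g^Y$. For any $u$, the vector

$$P^{-1/2}Eu=\sum_g(w_g^X-w_g^Y)(a_g^Tu)P^{-1/2}a_g$$

belongs to $\big(\sum_gw_g\rho_g|a_g^Tu|\big)K$. It also belongs to $\ker\Gamma$, because $G^TE=0$. Thus $T=P^{-1/2}E/\varepsilon$ satisfies (4). Since $\sum_gw_g\rho_g^2=\operatorname{tr}(P^{-1}S)$, Lemma 1 gives

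$$\operatorname{tr}(P^{-1}ES^{-1}E)\le\frac\omega q\operatorname{tr}(P^{-1}S),\qquad \omega=\lceil8C_*^2\ln^2(2m)\rceil. \tag{8}$$

By simultaneous diagonalization, write $X=Z\Lambda Z^T$ and $Y=Z(I-\Lambda)Z^T$, where $ZZ^T=S$ and $\Lambda$ is diagonal with entries in $(0,1)$. The singular values of $P^{-1/2}Z\Lambda^{1/2}$ are $\sqrt{\lambda_i}$, and those of $P^{-1/2}Z(I-\Lambda)^{1/2}$ are $\sqrt{\lambda_i'}$.

Mirsky's inequality [15] bounds the Euclidean distance between ordered lists of singular values by the Frobenius distance between the matrices. Also, $|\sqrt t-\sqrt{1-t}|\le|2t-1|$ on $[0,1]$. The left side of (7) is therefore at most

$$\|P^{-1/2}Z(2\Lambda-I)\|_F^2=\operatorname{tr}(P^{-1}ES^{-1}E),$$

and (8) completes the proof. $\blacksquare$

As in [1], the Hessian estimate is kept diagonally dominant by projection. We project in the divergence

$$D(X,P)=\operatorname{tr}(P^{-1}X)-\ln\det(P^{-1}X)-m=\sum_i\psi(\lambda_i),\qquad \psi(t)=t-1-\ln t,$$

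which is familiar from quasi-Newton methods [16], [17]. An *update of size $q$* takes one round of readings at the columns of $G=G(P,q)$ and replaces $P$ by

$$P_+=\arg\min\{D(Y,P):\ Y\in\mathcal S,\ YG=HG\}. \tag{9}$$

The feasible set is compact and convex, and it contains $H$. The objective is strictly convex, so $P_+$ is well defined.

Given a design parameter $r\in[1,m]$ and an accuracy $\delta\in(0,1)$, the scheme is as follows.

1. Obtain $b$ from a reading at the origin, and set $P=\kappa I$.
2. For each stage $i=1,\dots,\lceil\log_2(m/r)\rceil$, perform $\lceil28L\rceil$ updates of size $q_i=2^{i+7}\omega$.
3. Put $j=\lceil\log_2(e^{23Lr}\sqrt\kappa/\delta)\rceil$. Starting from zero, run $\lceil11Lr\rceil+j$ conjugate gradient steps on $Hx=b$ with preconditioner $P$. Return the last iterate as $\hat x$.

*Remark 1:* The matrices $G(P,q)$ are fixed once and for all, and (7) has no exceptional cases. The scheme is therefore deterministic. We do not claim that these matrices can be computed efficiently.

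## IV. CONVERGENCE AND LOWER BOUNDS

### A. Convergence of the Scheme

**Lemma 3.** Let $P\in\mathcal S$ and $q\ge8\omega$. Put $d=D(H,P)$ and $d_+=D(H,P_+)$. Then $d_+\le d$. If $d\ge128L\omega m/q$, then

$$d_+\le\Big(1-\frac1{40L}\Big)d.$$

*Proof:* First-order optimality in (9) gives

$$d-d_+-D(P_+,P)=\operatorname{tr}\big((P^{-1}-P_+^{-1})(H-P_+)\big)\ge0. \tag{10}$$

This proves the first claim.

We next compare $\psi(t)$ with $(\sqrt t-1)^2$. The identity $\psi(t)=(\sqrt t-1)^2+2\psi(\sqrt t)$ gives $\psi(t)\ge(\sqrt t-1)^2$. Since $\psi(z)\le(z-1)^2$ for $z\ge1/2$, it also gives $\psi(t)\le3(\sqrt t-1)^2$ for $t\ge1/4$. For $1/\kappa\le t<1/4$, we have $\psi(t)\le\ln\kappa$ and $(\sqrt t-1)^2\ge1/4$. Hence

$$\psi(t)\le4L(\sqrt t-1)^2\qquad(t\ge1/\kappa). \tag{11}$$

Apply Lemma 2 with $X=H$ and $Y=P_+$, and put

$$B=\sum_i\big(\sqrt{\lambda_i}-1\big)^2,\qquad B'=\sum_i\big(\sqrt{\lambda_i'}-1\big)^2.$$

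By (10), $B'\le d-d_+$. Since $\lambda_i\ge1/\kappa$, (11) gives $d\le4LB$. From (7) and $t\le2+2(\sqrt t-1)^2$,

$$B\le2B'+\frac{2\omega}q(4m+2B+2B').$$

As $q\ge8\omega$, this implies $B\le5B'+16\omega m/q$. Therefore

$$d\le20L(d-d_+)+64L\omega m/q,$$

which proves the second claim. $\blacksquare$

**Theorem 1.** Under Assumption 1, for every $r\in[1,m]$ and $\delta\in(0,1)$, the scheme has accuracy $\delta$. It uses

$$O\Big(\frac{Lm\ln^2m}r+Lr+\ln\frac1\delta\Big)\ \text{readings in}\ \ O\Big(L(r+\ln m)+\ln\frac1\delta\Big)\ \text{rounds}.$$

In particular, $r=\sqrt m\ln m$ gives $O(L\sqrt m\ln m+\ln(1/\delta))$ readings.

*Proof:* Initially $D(H,\kappa I)\le m\ln\kappa\le Lm$. In stage $i$, the threshold in Lemma 3 equals $2^{-i}Lm$. Since $(1-1/(40L))^{28L}<1/2$, induction shows that $D(H,P)\le2^{-i}Lm$ after stage $i$. Step 2 therefore ends with $D(H,P)\le Lr$. It uses $O(L\omega m/r)$ readings in $O(L\ln m)$ rounds.

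For Step 3 we use a standard argument for clustered spectra; compare [18], [19]. Let $\lambda_i$ be the eigenvalues of $P^{-1}H$, and write $\|u\|_H^2=u^THu$. After $n$ conjugate gradient steps, each using one product with $H$, the iterate satisfies [18]

$$\|\hat x-x\|_H\le\max_i|p(\lambda_i)|\,\|x\|_H \tag{12}$$

for every polynomial $p$ of degree at most $n$ with $p(0)=1$.

Outside $[1/2,3/2]$ we have $\psi>1/11$, so at most $11Lr$ eigenvalues lie there. Take

$$p(t)=(1-t)^j\prod_{\lambda_i\notin[1/2,\,3/2]}(1-t/\lambda_i).$$

Let $t\in[1/2,3/2]$. A factor with $\lambda_i>3/2$ has modulus at most $1$. A factor with $\lambda_i<1/2$ has modulus at most $3/(2\lambda_i)\le e^{\psi(\lambda_i)+2}$. Thus $|p|\le2^{-j}e^{23Lr}\le\delta/\sqrt\kappa$ on the whole spectrum. Since $H\succeq I$ and $\|x\|_H\le\sqrt\kappa$, (12) gives $\|\hat x-x\|\le\delta$. Step 3 uses $O(Lr+\ln(1/\delta))$ readings, one per round. $\blacksquare$

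### B. Prescribed Measurements

Along a prescribed trajectory, a sample of $F$ is a fixed linear functional of $F$. So is a sample of the filtered signal $z(t)$ in [1]. The next result covers any processing of finitely many such data.

**Theorem 2.** Let $\kappa\ge9\sqrt m$. If a deterministic estimate computed from $N$ prescribed linear functionals of $F$ has accuracy $\delta$, then

$$N\ge\binom m2-11\,\delta^2m^2 .$$

*Proof:* Assume that $N<\binom m2$. Let $\mathcal K$ be the space of symmetric matrices $E$ with zero diagonal for which all the functionals vanish on $y\mapsto y^TEy$. Then $\dim\mathcal K\ge\binom m2-N$.

Let $\sigma$ be uniform on $\{\pm1\}^m$, and let $E$ be the Frobenius projection of $\sigma\sigma^T$ onto $\mathcal K$. Every $U\in\mathcal K$ with $\|U\|_F=1$ has $\mathbb E(\sigma^TU\sigma)^2=2$. Summing over an orthonormal basis gives $\mathbb E\|E\|_F^2=2\dim\mathcal K$. We can therefore fix $\sigma$ so that $f=\|E\|_F$ satisfies

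$$\sigma^TE\sigma=f^2\ge2\Big(\binom m2-N\Big). \tag{13}$$

Let $W$ be diagonal, with $W_{ii}=f+2\sum_j|E_{ij}|$. By Cauchy–Schwarz and diagonal dominance,

$$\operatorname{tr}W\le3mf,\qquad fI\preceq W\preceq3\sqrt m\,fI,\qquad -\tfrac12W\preceq E\preceq\tfrac12W.$$

Hence $H_\pm=(2/f)(W\pm E)$ are strictly diagonally dominant, with spectra in $[1,9\sqrt m]$.

Let $\lambda$ be the largest eigenvalue of $W^{-1}E$, with a unit eigenvector $u$. Then

$$\frac12\ge\lambda\ge\frac{\sigma^TE\sigma}{\sigma^TW\sigma}\ge\frac f{3m}.$$

Put $x_-=u$ and $x_+=\frac{1-\lambda}{1+\lambda}u$, so that $H_+x_+=H_-x_-$. Choose the peak values so that both fields vanish at the origin. These admissible fields differ by a multiple of $y^TEy$, so they give the same data. Consequently

$$2\delta\ge\|x_+-x_-\|=\frac{2\lambda}{1+\lambda}\ge\frac{4f}{9m}.$$

With (13), this gives $\binom m2-N\le\frac{81}8\delta^2m^2$. $\blacksquare$

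*Remark 2:* A quadratic is determined by $(m+1)(m+2)/2$ suitable samples, so the leading constant in Theorem 2 is sharp as $\delta\to0$. In particular, for large $m$ the reduction to $2m$ parameters in [1, Remark 2.1] has no counterpart in the number of prescribed measurements when the principal axes are unknown.

### C. Readings Chosen by Feedback

As in the resisting oracle of [5], we reveal a chain of directions, one per round, each orthogonal to the points measured so far. The difficulty is to keep the Hessian diagonally dominant. For a chain of length $\ell$, we can add only $O(\ell^{-2})$ to the normalized diagonal before the solution decays along the chain. We therefore need sparse directions that are very close to sign vectors. They come from a pigeonhole argument in the spirit of Beck's partial coloring method [20].

**Lemma 4.** Let $k\ge1$, $\ell\ge4$ and $w\ge32k$ be integers, and put $\eta=1/(800\ell^2)$. Let $U\subset\{1,\dots,m\}$ have at least $16\ell w$ elements. For any $y_1,\dots,y_k\in\mathbb R^m$, there is a vector $v$ orthogonal to every $y_i$, supported on at most $4w$ elements of $U$, such that

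$$1.4\,w\le\|v\|^2\le2.1\,w,\qquad \|v\|_\infty\le1+\eta,\qquad \|v\|_1\le\frac{1+\eta}{(1-\eta)^2}\|v\|^2. \tag{14}$$

*Proof:* Choose $w$ disjoint groups of $Q=16\ell$ coordinates in $U$. A *word* is a zero-one vector with exactly one $1$ in each group and zeros elsewhere. At most $2^wQ^{3w/4}$ of the $Q^w$ words agree with a given word in more than $w/4$ groups. Greedy selection therefore gives a family of at least

$$(Q/16)^{w/4}\ge\ell^{8k}>(2400\ell^2)^k=(3/\eta)^k$$

words, any two of which agree in at most $w/4$ groups.

All words lie in the symmetric convex body

$$\mathcal B=\{z\in\mathbb R^U:\|z\|_\infty\le1,\ \|z\|_1\le w\}.$$

Let $\Phi z=(y_i^Tz)_{i\le k}$. Then $\Phi\mathcal B$ is the unit ball of a normed space of dimension at most $k$. By comparison of volumes, it contains at most $(3/\eta)^k$ points at mutual distances greater than $\eta$. Two distinct words of the family thus have a difference $\sigma$ such that $\Phi\sigma=\Phi z$ for some $z\in\eta\mathcal B$. The entries of $\sigma$ lie in $\{0,\pm1\}$, and the number $\nu$ of nonzero entries satisfies $3w/2\le\nu\le2w$.

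We can take $z$ to be sparse. Consider the vectors with entries $\operatorname{sgn}(z_i)t_i$ on the support of $z$, where $0\le t_i\le\eta$, that have the same image under $\Phi$ and the same $\ell_1$ norm as $z$. They form a nonempty polytope, cut from a box by $k+1$ equations. At a vertex, at most $k+1$ of the $t_i$ lie strictly between $0$ and $\eta$, and at most $w$ equal $\eta$. Replace $z$ by such a vertex, which has at most $2w$ nonzero entries.

Set $v=\sigma-z$. Then $\Phi v=0$, and $v$ has at most $4w$ nonzero entries. Moreover,

$$\|v\|_\infty\le1+\eta,\qquad \|v\|_1\le(1+\eta)\nu,\qquad (1-\eta)^2\nu\le\|v\|^2\le\|v\|_\infty\|v\|_1.$$

These inequalities imply (14). $\blacksquare$

**Theorem 3.** Let $k,R\ge1$ be integers with

$$m\ge5120\,k(R+1),\qquad \kappa\ge1920\,(R+1)^2.$$

For every deterministic scheme that takes at most $k$ readings in at most $R$ rounds, there is an admissible field with $\|\hat x-x\|>1/80$. This holds even if $b$ and the diagonal of $H$ are disclosed in advance.

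*Proof:* Put

$$\ell=2(R+1),\qquad s=32k,\qquad \eta=\frac1{800\ell^2},\qquad \mu=10\eta,\qquad \tau=(8s\ell)^{-1/2}.$$

Then $m\ge80s\ell$.

*Step 1: The chain.* We choose vectors $v_1,\dots,v_\ell$ with disjoint supports, together with numbers $\beta_0,\dots,\beta_\ell\in[s,4s]$. Each $v_j$ can be made orthogonal to any $k$ vectors specified when it is chosen. These vectors are specified in Step 3.

Set $\beta_0=s$. Given $\beta_{j-1}\in[s,4s]$, put $w_j=\lceil(\beta_{j-1}+s)/1.4\rceil$, so that $s\le w_j\le4s$. Each earlier vector occupies at most $16s$ coordinates. Hence at least $64s\ell\ge16\ell w_j$ coordinates are unused. Apply Lemma 4 on these coordinates with $w=w_j$ to obtain $v_j$, and define

$$n_j=\|v_j\|^2,\qquad \beta_j=n_j-\beta_{j-1}.$$

By (14),

$$s\le\beta_j\le\tfrac12\beta_{j-1}+\tfrac32s+2.1\le4s,$$

so the induction continues. Also, $2s\le n_j\le8s$.

*Step 2: The Hessian.* Define

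$$A=\sum_{j=1}^{\ell-1}\frac{\beta_j}{n_jn_{j+1}}\big(v_jv_{j+1}^T+v_{j+1}v_j^T\big), \tag{15}$$

$$H=\frac2\mu\big((1+\mu)I-A\big),\qquad b=\frac2\mu\,\frac{\tau\beta_0}{n_1}\,v_1,\qquad F(y)=b^Ty-\tfrac12y^THy. \tag{16}$$

The supports are disjoint, so $A$ has zero diagonal. Rows outside all the supports vanish. By (14), a row in the support of $v_j$ has absolute sum at most

$$\frac{1+\eta}{n_j}\,(\beta_{j-1}+\beta_j)\,\frac{1+\eta}{(1-\eta)^2}=\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+\frac\mu2 .$$

Thus $H$ is strictly diagonally dominant and $I\preceq H\preceq(6/\mu)I$. Here $6/\mu=1920(R+1)^2\le\kappa$.

*Step 3: The answers.* Choose $v_1$ before the scheme starts. This fixes $b$, and the diagonal of $H$ is a known constant. We may assume that there are exactly $R$ rounds, some possibly empty.

When the scheme announces the points of round $t$, choose $v_{t+1}$ orthogonal to all points announced so far. After round $R$, choose the remaining vectors orthogonal to all announced points.

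A point $y$ of round $t$ is then orthogonal to every $v_j$ with $j\ge t+1$. Only the terms $j\le t$ of (15) contribute to $Ay$, and they involve only $v_1,\dots,v_{t+1}$. The reading (2) can therefore be supplied during round $t$, and it agrees with the final field (16).

Now replace $v_j$ by $-v_j$ for all $j\ge R+2$, that is, for $j>\ell/2$. This gives a second field of the form (16). It has the same $b$, the same diagonal and the same terms $j\le R$ in (15). The scheme receives the same readings from both fields and returns the same $\hat x$.

*Step 4: The maxima.* The span of the $v_j$ is invariant under $H$ and contains $b$, so $x=\sum_{j=1}^\ell\alpha_jv_j$ for some coefficients $\alpha_j$. With $\alpha_0=\tau$ and $\alpha_{\ell+1}=0$, the equation $Hx=b$ becomes

$$(1+\mu)n_j\alpha_j=\beta_{j-1}\alpha_{j-1}+\beta_j\alpha_{j+1},\qquad1\le j\le\ell.$$

These equations are the same for both fields. Put $f_j=\beta_j(\alpha_j-\alpha_{j+1})$ for $0\le j\le\ell$. Since $n_j=\beta_{j-1}+\beta_j$,

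$$f_{j-1}=f_j+\mu n_j\alpha_j. \tag{17}$$

By backward induction, $\alpha_0,\dots,\alpha_\ell$ and $f_0,\dots,f_\ell$ all have the sign of $\alpha_\ell$. As $\alpha_0>0$, they are all positive, and both sequences decrease. In particular $\|x\|^2\le8s\ell\tau^2=1$. The peak value is $\frac12x^THx>0$, so both fields are admissible.

Next, $\tau=\sum_{j=0}^\ell f_j/\beta_j\le(\ell+1)f_0/s$. Summing (17) gives

$$f_\ell\ge f_0-8\mu s\ell\tau\ge s\tau\Big(\frac1{\ell+1}-\frac1{10\ell}\Big)\ge\frac{s\tau}{2\ell}.$$

Hence $\alpha_j=\sum_{i=j}^\ell f_i/\beta_i\ge(\ell+1-j)\tau/(8\ell)$. If $x'$ is the maximizer of the second field, then

$$\frac14\|x-x'\|^2=\sum_{j>\ell/2}n_j\alpha_j^2\ge2s\cdot\frac{\tau^2}{64\ell^2}\cdot\frac{\ell^3}{24}=\frac1{6144}>\frac1{80^2}.$$

The common estimate $\hat x$ is therefore more than $1/80$ away from $x$ or from $x'$. $\blacksquare$

**Corollary 1.** Let $0<\delta\le1/80$. The least number $k^*$ of readings with which a deterministic scheme has accuracy $\delta$ satisfies

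$$\frac{\sqrt{\min\{m,\kappa\}}}{102}\ \le\ k^*\ \le\ C\min\Big\{\sqrt\kappa\,\ln\frac\kappa\delta,\ \ \sqrt m\,\ln m\,\ln(e\kappa)+\ln\frac1\delta\Big\},$$

where $C$ is an absolute constant. The same bounds hold for the number of products with $H$ needed to solve $Hx=b$ to accuracy $\delta$, given $b$, under Assumption 1.

*Proof:* At least one measurement is needed, and $k$ readings occupy at most $k$ nonempty rounds. Theorem 3 with $R=k=k^*$ gives $\min\{m,\kappa\}<10240(k^*)^2$. The upper bounds come from the ordinary conjugate gradient method and from Theorem 1. Both methods use only $b$ and products with $H$, and Theorem 3 allows $b$ to be known. $\blacksquare$

## V. SENSING SCENARIOS

We now apply the theorems with $m$ large, $\delta=1/80$ and $m\le\kappa\le m^a$ for a fixed $a\ge1$. The constants may depend on $a$.

*Scenario 1: One agent.* On a prescribed trajectory, Theorem 2 requires at least $\binom m2-m^2/500$ samples. If the agent chooses its sample points by feedback, Theorem 1 shows that $O(m^{3/2}\log^2m)$ samples suffice. This is a vanishing fraction of the number of Hessian parameters.

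*Scenario 2: One formation.* Suppose that $2m+1$ sensors take one reading at each stop. By Corollary 1, the optimal deterministic number of stops lies between $c\sqrt m$ and $C\sqrt m\log^2m$.

*Scenario 3: Limited replanning.* Suppose that only $R$ rounds are allowed, where $C\log^2m\le R\le c\sqrt m$. Theorem 3 requires $\Omega(m/R)$ readings. Theorem 1, with $r$ a small multiple of $R/\ln m$, uses $O((m/R)\log^4m)$ readings.

*Scenario 4: Random probing.* The matrix-dictionary recovery theorem [10, Theorems 7 and 9] includes the following case. Suppose that $I\preceq H\preceq\kappa I$, that $H$ is a nonnegative combination of $n$ known rank-one matrices $M_g\succeq0$, and that $H\preceq\sum_gM_g\preceq\alpha H$. Then a randomized algorithm finds $P$ with $H\preceq P\preceq2H$, with probability at least $0.99$, using $\operatorname{polylog}(mn\alpha\kappa)$ products with $H$.

By (3), this applies with $M_g=\kappa a_ga_g^T$ and $\alpha=4m\kappa$, since $\sum_ga_ga_g^T=4mI$. Preconditioned iteration then localizes the peak with $\operatorname{polylog}(m)$ readings in total. By Corollary 1, every deterministic scheme needs $\Omega(\sqrt m)$. Randomness therefore cannot be removed from that recovery theorem in the matrix–vector model, even with unlimited computation.

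## VI. CONCLUSION

We have studied the measurement cost of localizing a stationary quadratic peak from exact data, under the diagonal dominance assumption of [1]. For a small fixed accuracy and $m\le\kappa\le m^{O(1)}$, prescribed measurements must be almost as numerous as the field parameters. With feedback, the deterministic cost is $\sqrt m$ gradient readings up to logarithmic factors.

Theorem 3 counts complete readings. It does not show that $m^{3/2}$ is optimal when individual samples can be placed freely, and the optimal exponent in that model remains open. Other open directions are efficient constructions of the probes in Lemma 2 and extensions to noise and drift.
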